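\documentclass[preprint,3p]{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\an}{{\rm an}}
\newcommand{\An}{{\rm An}}
\newcommand{\De}{{\rm De}}
\newcommand{\pa}{{\rm pa}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\chih}{\chi_{\rm hid}}
\newcommand{\chio}{\chi_{\rm obs}}

\begin{document}
\begin{frontmatter}

\title{Tail dependence of typical sparse recursive max-linear models\\
with many hidden confounders: a sharp identifiability threshold}
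\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recursive max-linear models with regularly varying noise are studied when $d$ nodes are observed and $q$ nodes are hidden. Every hidden node affects every observed node, whereas each observed node has a bounded number of observed ancestors and descendants. It is shown that $q=d/2$ is the asymptotic threshold for identification from pairwise tail dependence coefficients. Let $q\le(1/2-\eps)d$, let the coefficients be generic, and exclude a vanishing fraction of the ways in which the hidden nodes can rank the observed ones. Consider any model with the same tail dependence matrix, the same sparsity bound, no more hidden nodes, and no more observed ancestral relations. Outside polylogarithmically many nodes, it splits the tail dependence into the same hidden and observed parts. There it also has the same coefficients for every hidden node, up to an additive constant and apart from the two largest and the two smallest. If the two models share a causal ordering, the coefficients between distinct observed nodes agree there as well. For $q\ge(1/2+\eps)d$ the hidden coefficients are not determined in this sense, provided the direct effects of the hidden nodes dominate their indirect effects.
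\end{abstract}

\end{frontmatter}

\section{Introduction}

Extreme events in a network can occur together because one of them causes the other, or because both have a cause that nobody has recorded. Telling these two explanations apart is a basic task of causal inference for extremes.

\emph{Recursive max-linear models} (RMLMs), introduced by \citet{GK}, describe how large shocks spread along a directed acyclic graph (DAG). When all nodes are observed, the coefficients of such a model are determined by its distribution \citep{GKL}. \citet{GKO} asked how much is determined by a far smaller summary, the matrix $\chi$ of pairwise \emph{tail dependence coefficients} (TDCs). They proved that $\chi$ and a causal ordering determine the standardized coefficients. Their recursion starts at the initial nodes of the DAG and needs every node to be observed. The present paper treats the same question when the number of unobserved common causes is proportional to the number of observed nodes.

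Earlier work on hidden nodes imposes structural conditions. \citet{AS} treat trees of transitive tournaments, and \citet{KDK} study when the observed nodes again follow a RMLM. For factor models, in which the observed nodes do not affect each other, \citet{Bou} and \citet{BB} identify the loadings from $\chi$ if every factor has a \emph{pure variable}, that is, an observed node depending on this factor alone. The models below have no pure variables.

For Gaussian models the corresponding questions are classical. Generic identifiability in factor analysis is governed by the parameter count of \citet{Led}; see \citet{BtB}. The loadings are then determined up to a rotation. The separation of a sparse graph from dense hidden effects was studied by \citet{CPW} and, for DAGs, by \citet{FNM}. These results rest on the low rank of the hidden contribution. In $\chi$, a single hidden node already contributes a matrix of full rank. Nevertheless, the parameter count turns out to give the correct threshold for typical models, and no rotation is left undetermined.

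\subsection{The problem and the main ideas}

We recall the model, introduce hidden nodes, and then outline the result and its proof.

\subsection*{Recursive max-linear models with hidden nodes}

A RMLM on a DAG is given by
\[
X_i=\bigvee_{j\in\pa(i)}c_{ji}X_j\vee c_{ii}Z_i ,
\]
with positive weights and independent, identically distributed noise variables $Z_i$ that have support $(0,\infty)$ and are regularly varying with index $\alpha$. Solving the recursion writes $X_i$ as a maximum of multiples of the $Z_j$. The coefficient of $Z_j$ is $c_{jj}$ times the largest product of edge weights along a path from $j$ to $i$, and a path attaining it is called \emph{max-weighted}. Raising the coefficients to the power $\alpha$ and scaling each column to sum one gives the \emph{standardized coefficient matrix} $(\overline b_{ji})$. We use three facts from \citet[Section~1.1 and Lemma~A.1]{GKO}. For $i\ne j$, we have $\overline b_{ji}>0$ iff $j$ is an ancestor of $i$; we have $\overline b_{jj}>\overline b_{ji}$; and, with $F_i$ the distribution function of $X_i$,
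\[
\chi(i,j):=\lim_{u\uparrow1}\mathbb P\big(X_i>F_i^{\leftarrow}(u)\mid X_j>F_j^{\leftarrow}(u)\big)=\sum_k\overline b_{ki}\wedge\overline b_{kj}.
\]

Now let the nodes consist of the observed set $V=\{1,\dots,d\}$ and $q$ hidden nodes. The columns of the standardized matrix that belong to $V$ split into a \emph{hidden block} $B=(b_{ki})_{q\times d}$ and an \emph{observed block} $A=(a_{ji})_{d\times d}$. The \emph{tail dependence matrix} (TDM) of the observed nodes is $\chi=\chih+\chio$, where
\begin{equation}\label{split}
\chih(i,j)=\sum_{k=1}^q b_{ki}\wedge b_{kj},\qquad \chio(i,j)=\sum_{\ell\in V}a_{\ell i}\wedge a_{\ell j}.
\end{equation}
The diagonal of $\chi$ carries no information. We therefore regard $\chi$, $\chih$, and $\chio$ as vectors indexed by the pairs of distinct observed nodes.

\subsection*{What $\chi$ determines}

The hidden block has $qd$ entries and there are $d(d-1)/2$ TDCs, so $q$ cannot be much larger than $d/2$. Theorem~\ref{main} shows that this count is asymptotically exact. It concerns generic models with a sparse observed part and typically ordered rows of $B$, and compares them with all sparse models that are at least as parsimonious. For $q\le(1/2-\eps)d$, and outside a few exceptional nodes, $\chi$ determines both terms in \eqref{split}. It also determines each row of $B$ up to an additive constant and four entries. With a causal ordering it determines the coefficients between the observed nodes, which extends Algorithm~4.3 of \citet{GKO} to confounded models.

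\subsection*{The method}

Since $2(x\wedge y)=x+y-|x-y|$, the vector $\chih$ encodes the $\ell_1$-distances between the columns of $B$; see \citet{JNS} for this link between tail dependence and metrics. We are thus led to a rigidity problem for $d$ points in $\ell_1^q$. For polyhedral norms, rigidity is not a generic property \citep[see][]{Dew}. Here it depends on the orderings of the rows of $B$, which are discrete objects. It is therefore not enough to exhibit one rigid configuration.

Our main step compares two operations on random orderings. On average, and up to a small error, adding a hidden node creates at most twice as many linear dependencies as adding an observed node destroys. This gives rigidity up to $q=(1/2-\eps)d$. An induction that adds one dimension and two points at a time was used for smooth $\ell_p$-norms by \citet{DKN}. We borrow an estimate for random vectors from \citet{Odl}, and a genericity argument that appears in \citet[Lemma~3.7]{Dew}.

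\medskip

Section~\ref{s2} states the main theorem, shows that its threshold is sharp, and linearizes the problem. Section~\ref{s3} proves rigidity for random orderings. Section~\ref{s4} passes from rigidity to global identifiability, and Section~\ref{s5} concludes. Two auxiliary lemmas are proved in the Appendix.

For $i\in V$, the set $\an(i)$ consists of the \emph{observed} ancestors of $i$, and $\An(i)=\an(i)\cup\{i\}$. The set $\De(i)$ consists of $i$ and its observed descendants. We write $R=\{(j,i):i\in V,\ j\in\an(i)\}$, and $G$ is the set of pairs $\{i,j\}$ with $\An(i)\cap\An(j)\neq\emptyset$. Thus $G$ is the support of $\chio$.

\section{The model with hidden nodes and its tail dependence matrix}\label{s2}

\subsection{The identifiability threshold}

\begin{definition}\label{def}
Consider a RMLM with observed nodes $V$ and $q$ hidden nodes, and let $r\ge1$.
\begin{enumerate}[label=(\alph*)]
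\item The model is \emph{$r$-sparse} if each observed node has at most $r$ observed ancestors and at most $r$ observed descendants.
\item It is \emph{generic} if the entries of $B$ and the $a_{ji}$, $(j,i)\in R$, are linearly independent over $\mathbb Q$.
\item The \emph{order pattern} of a generic model is the list of the $q$ rankings of $V$ given by the rows of $B$. There are $(d!)^q$ patterns.
\item A \emph{competitor} of an $r$-sparse model is an $r$-sparse RMLM with the same observed nodes, the same TDM, at most $q$ hidden nodes, and $|R'|\le|R|$. Primes always refer to the competitor.
\end{enumerate}
\end{definition}

A competitor need not be generic. Its hidden block may contain zeros and ties, and its DAG need not resemble the true one.

\begin{theorem}\label{main}
Let $\eps>0$ and $r\ge1$. There are a constant $C$ and a sequence $\delta_d\to0$ such that, for all $d$, all $1\le q\le(1/2-\eps)d$, and every $R$, all but a fraction $\delta_d$ of the order patterns have the following property.

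Take a generic $r$-sparse model with this pattern and with ancestral relation $R$. Then every competitor has exactly $q$ hidden nodes, and for every competitor there is $W\subseteq V$ with $|V\setminus W|\le(\log d)^C$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\chio'=\chio$ and $\chih'=\chih$ on all pairs in $W$.
\item After relabeling the hidden nodes, there are numbers $s_1,\dots,s_q$ with sum zero such that $b'_{ki}=b_{ki}+s_k$ for all $k$ and all $i\in W$, unless $b_{ki}$ is one of the two largest or two smallest entries of $(b_{kj})_{j\in W}$.
\item $\sum_k\min_{i\in I}b'_{ki}=\sum_k\min_{i\in I}b_{ki}$ for every $I\subseteq W$ with $|I|\ge2$.
\item If some ordering of $V$ is causal for both models, then $a'_{ji}=a_{ji}$ for all distinct $i,j\in W$. In particular, the ancestral relations within $W$ agree.
\end{enumerate}
\end{theorem}

If $R=\emptyset$, the model is a factor model with an individual noise variable at each node. The sum in (c) is then the joint TDC of the nodes in $I$ \citep[cf.][Lemma~2.7]{BB}. In this case the pairwise TDCs determine the TDCs of all orders on $W$.

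\begin{example}[Models covered by the theorem]\label{ex}
Take an $r$-sparse DAG on $V$ and $\alpha=1$. Add $q$ hidden initial nodes, each with noise weight one and an edge to every $i\in V$. Let the weights $b_{ki}$ of these edges be independent and uniform on $(1/(4q),1/(2q))$. Give the observed edges weights in $(0,1/(2r))$, and let $p_{ji}$ be the largest product of these weights along a path from $j$ to $i$. Define recursively
\[
c_{ii}=a_{ii}=1-\sum_kb_{ki}-\sum_{j\in\an(i)}a_{jj}p_{ji}>0 .
\]
Each edge leaving a hidden node is the only max-weighted path between its endpoints. So the model is standardized, its hidden block is $(b_{ki})$, and $a_{ji}=a_{jj}p_{ji}$. Its order pattern is uniformly distributed.

Once the max-weighted paths are fixed, $a_{ji}$ is a polynomial in the observed edge weights whose term of lowest degree is $(1-\sum_kb_{kj})p_{ji}$. These monomials are nonconstant and distinct. Hence, almost surely, the model is generic for Lebesgue almost all observed edge weights.
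\end{example}

The constant $1/2$ cannot be improved.

\begin{proposition}\label{sharp}
Fix $\eps>0$ and $C$, and let $q\ge(1/2+\eps)d$ with $d$ large. Take a generic $r$-sparse model whose hidden nodes are initial. Assume that for every hidden $k$ and every $i\in V$ the edge $k\to i$ is the only max-weighted path from $k$ to $i$. Then there is a competitor on the same DAG for which Theorem~\ref{main}(b) fails for every $W$ with $|V\setminus W|\le(\log d)^C$.
\end{proposition}

\begin{proof}
Near $B$ the map $B\mapsto\chih$ is linear. The perturbations that preserve $\chih$ and the column sums form a space of dimension at least $qd-\binom d2-d$. By the assumption on the paths, every small perturbation of this kind is the hidden block of a model on the same DAG with observed block $A$. The matrices satisfying (b) lie in finitely many affine spaces of dimension at most $q(5+(\log d)^C)$, which is smaller.
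\end{proof}

\begin{remark}\label{limits}
Exceptions of the kinds made in Theorem~\ref{main} cannot be avoided. This can be seen in Example~\ref{ex}, where small changes of the column sums are absorbed by the $a_{ii}$.
\begin{enumerate}[label=(\roman*)]
\item Let $R=\emptyset$. Adding small constants with sum zero to the rows of $B$ does not change $\chi$, and neither does increasing the largest entry of a row.
\item Let $R=\emptyset$. If two rows have the same ranking, any small vector can be moved from one to the other. So some patterns must be excluded, although each has positive probability.
\item Let $R$ consist of disjoint edges. If one of them joins the two top nodes of a row, its coefficient can be traded against the second largest entry of that row. This happens with probability bounded away from zero when $q$ and $|R|$ are of order $d$. So $W=V$ is not possible in general.
\item Let $R=\emptyset$. The same trade can create an edge. This is the reason for the condition $|R'|\le|R|$.
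\end{enumerate}
\end{remark}

\subsection{The linear space associated with a tail dependence matrix}

Fix, for every row of $B$ and of $A$, a ranking of $V$ compatible with its entries. In row $j$ of $A$ the top node is $j$. Let $g_{ki}$ be the indicator of the pairs $\{i,x\}$ with $x$ above $i$ in row $k$ of $B$. For $(j,i)\in R$, define $o_{ji}$ in the same way from row $j$ of $A$. Then
\begin{equation}\label{linear}
\chih=\sum_{k,i}b_{ki}\,g_{ki},\qquad \chio=\sum_{(j,i)\in R}a_{ji}\,o_{ji}.
\end{equation}
Let $e_i$ be the indicator of all pairs containing $i$, and put
\[
\Lambda=\spn\{e_i\},\qquad O=\spn\{o_{ji}\},\qquad L=\Lambda+O+\spn\{g_{ki}\}.
\]
The elements of $\Lambda$ have the form $(y_i+y_j)_{\{i,j\}}$. We keep the same symbols for restrictions to a subset of the pairs.

A \emph{star at $i$} is a vector supported on the pairs containing $i$. We identify it with a function of the other node and write, for instance, $g_{ki}(x)$. All the above generators of $L$ are stars.

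\begin{lemma}\label{basic}
\begin{enumerate}[label=(\alph*)]
\item The vectors $o_{ji}$ are linearly independent.
\item For $d\ge3$, $\dim L\le d+q(d-3)+|R|$.
\item If $y_i+y_j=0$ for all pairs in a set $W$ outside a graph of maximum degree less than $|W|/2-1$, then $y=0$ on $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In a nontrivial combination take a term $o_{ji}$ with $j$ earliest in a causal ordering. It is the only term whose support contains $\{j,i\}$.

(b) In row $k$ we have $g_{ki}=0$ for the top node, $g_{ki}=e_i$ for the bottom node, and $\sum_ig_{ki}=\frac12\sum_ie_i$.

(c) Every node lies in a triangle that avoids the graph.
\end{proof}

\section{Rigidity of random order patterns}\label{s3}

In this section we show that linear relations among the $g_{ki}$ are confined to the ends of the rows. After renaming $\eps$, we assume from now on that $\eps<1/10$ and
\[
2q\le(1-4\eps)d .
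\]
The graph $G$ is fixed and has degrees at most $(r+1)^2$. We generate a uniform order pattern by independent uniform variables $U_{ki}$ on $(0,1)$. Throughout, $d$ is large, and \emph{whp} means with probability tending to one, uniformly in $q$ and $R$. The letter $c$ denotes positive constants that do not depend on $d$, $q$, or $R$ and may change from line to line.

\subsection{Zones and marginal pairs}

A \emph{scale} is a number $K=(\log d)^\beta$ with fixed $\beta\ge3$. We put $\eta=K/d$ and $\Delta=5K^2$.

\begin{definition}
At scale $K$, row $k$ has the \emph{low zone} $\{i:U_{ki}<\eta\}$ and the \emph{high zone} $\{i:U_{ki}>1-\eta\}$. The other nodes are \emph{central} in row $k$. A \emph{zone pair} is a pair contained in one of the $2q$ zones. A pair is \emph{marginal} if it is a zone pair or belongs to $G$, and $M(i)$ is the set of nodes that form a marginal pair with $i$. A zone pair is \emph{shared} if it lies in a second zone or belongs to $G$.
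\end{definition}

Each row has two ends. The \emph{outer pair} of an end consists of its two outermost nodes. An end is \emph{colliding} if its outer pair belongs to $G$ or is the outer pair of another end. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{typ}
At every scale the following hold.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-e^{-cK}$, every subinterval of $(0,1)$ of length $\eta$ contains between $K/2$ and $2K$ values of each row, every node lies in at most $2K$ zones, and $|M(i)|\le\Delta$ for all $i$.
\item Whp no zone contains two shared pairs, there are at most $K^5$ shared pairs, and there are at most $K^5$ triples $(i,j,x)$ with $\{i,j\}\in G$, $\{i,x\}$ a zone pair, and $\{j,x\}$ marginal.
\item Whp, for any five nodes there is at most one row in which their values lie in an interval of length $2\eta$.
\item Whp at least $d/10$ nodes belong to no outer pair. The expected number of colliding ends is bounded.
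\end{enumerate}
\end{lemma}

\begin{lemma}\label{rank}
Each of the following conclusions holds with probability at least $1-e^{-cK}$.
\begin{enumerate}[label=(\alph*)]
\item Let $|J|\le d$, and let $v_1,\dots,v_m\in\{0,1\}^J$ have independent entries with success probabilities in $[\eta,1-\eta]$. Fix a subspace $\Phi\subseteq\R^J$ and a family of at most $d$ vectors in $\R^J$. Then, for every subfamily $T$ with $\dim\Phi+|T|+m\le|J|-\eps d/4$, the rank of $v_1,\dots,v_m$ modulo $\Phi+\spn T$ is at least $m-|T|/\log d$.
\item For all distinct $x,x'$ and all $Y\supseteq\{x,x'\}$ with $|Y|\le K/\log^2d$, the following is true. If $\sum_k\big(u_kg_{kx}(\cdot)+u'_kg_{kx'}(\cdot)\big)$ is constant on $V\setminus Y$, then $u_k=0$ for every row $k$ in which $x$ is central and $|U_{kx}-U_{kx'}|\ge\eta$.
\end{enumerate}
\end{lemma}

\subsection{Adding a hidden node and adding an observed node}

Fix a scale, a set $W\subseteq V$, and a set $Q$ of rows. In this subsection all vectors are restricted to the non-marginal pairs in $W$, where marginal pairs are always defined by all $q$ rows. After this restriction, $g_{ki}=e_i$ in the low zone and $g_{ki}=0$ in the high zone of row $k$. Hence the sum of the $g_{ki}$ over the central nodes lies in $\Lambda$.

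Let $n_k$ be the number of nodes of $W$ that are central in row $k$. Put
\[
H(W,Q)=\Lambda+\spn\{g_{ki}:k\in Q,\ i\in W\},\qquad
N(W,Q)=|W|+\sum_{k\in Q}(n_k-1)^+-\dim H(W,Q).
\]
Then $0\le N(W,Q\setminus\{k\})\le N(W,Q)\le d^2$ for $k\in Q$. Moreover,
\begin{equation}\label{tight}
\begin{gathered}
\text{if }N(W,Q\setminus\{k\})=N(W,Q)\text{ and }\sum_{\ell\in Q}\sum_{i\in W}u_{\ell i}g_{\ell i}\in\Lambda,\\
\text{then $u_{ki}$ is constant on the central nodes of row $k$.}
\end{gathered}
\end{equation}
Let $f(n,k)=\E N(W,\{1,\dots,k\})$, where $W$ is a uniformly random $n$-subset of $V$, independent of $U$.

\begin{proposition}\label{step}
Let $1\le k\le q$ and $2k+\eps d\le n\le(1-\eps)d$. With $\lambda=2\eps d/(\eps d-4K)$,
\begin{align}
f(n,k)-f(n,k-1)&\le\lambda\big(f(n-1,k)-f(n,k)\big)+K^7/d,\label{rec1}\\
f(n,k)-f(n,k-1)&\le K^3\big(f(n-1,k)-f(n,k)\big)+(K^5/d)f(n-1,k)+e^{-cK}.\label{rec2}
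\end{align}
\end{proposition}

\begin{proof}
All quantities below are polynomially bounded in $d$. Events of probability $e^{-cK}$ therefore change expectations by at most $e^{-cK}$, and we discard them without further comment. In particular we assume Lemma~\ref{typ}(a). We omit $Q=\{1,\dots,k\}$ from the notation.

\emph{Step 1: removing a node.} Let $x\in W$ be central in $m$ of the first $k$ rows, and let $J=W\setminus(\{x\}\cup M(x))$. Restriction maps $H(W)$ onto $H(W\setminus x)$. Its kernel is the space $S_x\subseteq\R^J$ of stars at $x$ that lie in $H(W)$. Thus
\begin{equation}\label{drop}
N(W\setminus x)-N(W)=\dim S_x-(m+1).
\end{equation}
The space $S_x$ contains $\one$ and the $m$ vectors $g_{\ell x}$ of these rows. Given $(U_{\ell x})_\ell$, the set $J$ depends only on $W$, $G$, and the rows in which $x$ is not central. So Lemma~\ref{rank}(a) applies with $\Phi=\spn\{\one\}$ and $T=\emptyset$. It gives
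\begin{equation}\label{mono}
N(W)\le N(W\setminus x).
\end{equation}

\emph{Step 2: adding a row.} Add the central vectors $g_{kx}$ to $H(W,\{1,\dots,k-1\})$ from the lowest node to the highest. The last one never increases the dimension. Call any other central node $x$ \emph{redundant} if $g_{kx}$ does not increase it. Adding row $k$ increases $N$ by the number of redundant nodes.

Let $x$ be central in row $k$, and let $j_1,\dots,j_p$ be the other central nodes of $W$ in increasing order, so that $p=n_k-1$. We say that $x$ occupies \emph{slot} $t\in\{0,\dots,p\}$ if exactly $t$ of them are below it. Given the zones and all other rankings, the slot is uniform. Let $\tau_t\in\R^J$ be the value of $g_{kx}$ in slot $t$.

Mark by an asterisk the configuration in which $x$ is moved to slot $p$. Put
\[
F_x=\#\{t<p:\tau_t\in S_x^*\},\qquad D_x=N(W\setminus x)-N^*(W).
\]
These numbers do not depend on the slot of $x$. Moving $x$ upwards from slot $t$ does not change $g_{kj_1},\dots,g_{kj_t}$. So if $x$ is redundant in slot $t$, then $\tau_t\in S_x^*$. Redundancy also implies $N(W)>0$, and hence $N(W\setminus x)>0$ by \eqref{mono}. With sums over the central nodes of row $k$ in $W$, we obtain
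\begin{equation}\label{up}
f(n,k)-f(n,k-1)\le\E\Big[\frac1{n_k}\sum_xF_x\,\one\{N(W\setminus x)>0\}\Big]+e^{-cK}.
\end{equation}
Moving a uniformly chosen central node to the top slot preserves the uniform distribution of the ranking. We may therefore replace $N^*(W)$ by $N(W)$ in the average of the $D_x$. By \eqref{mono} we may then extend the sum to all $x\in W$. Since $n_k\ge n-4K$,
\begin{equation}\label{down}
\E\Big[\frac1{n_k}\sum_xD_x\Big]\le\frac\lambda2\big(f(n-1,k)-f(n,k)\big)+e^{-cK}.
\end{equation}

\emph{Step 3: comparing $F_x$ with $D_x$.} Given that $x$ is central in row $k$, this row is independent of $J$. So we may assume that both its zones meet $J$. The $\tau_t$ are then indicators of nested, nonempty, proper subsets of $J$. The distinct ones among them are linearly independent together with $\one$. Furthermore, $\tau_{t-1}=\tau_t$ iff $j_t\in M(x)$.

Call a vector \emph{multiple} if it arises from several slots, and \emph{simple} otherwise. Suppose that, apart from $\tau_p$, the space $S_x^*$ contains $t_1$ simple and $t_2$ multiple vectors. Let
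\[
t'=\min\{t_1,\lfloor n-k-\eps d/3\rfloor\}.
\]
Apply Lemma~\ref{rank}(a) to the $m-1$ vectors $g_{\ell x}$ with $\ell<k$ and $x$ central in row $\ell$. For $\Phi$ take the span of $\one$, $\tau_p$, and all multiple vectors, which has dimension at most $\Delta+2$. For the family take all simple vectors other than $\tau_p$. Both are determined without looking at the $m-1$ rows. For $T$ take $t'$ members of the family that lie in $S_x^*$. The rank bound remains true modulo a subspace of $\Phi+\spn T$. Hence
\[
\dim S_x^*\ge2+t_2+t'+(m-1)-t'/\log d .
\]
Since $n-k\ge(n+\eps d)/2$ and $t_1\le n$, we have $t'(1-1/\log d)\ge t_1/2$. By \eqref{drop},
\[
D_x\ge t_2+t_1/2 .
\]
This has three consequences.
\begin{enumerate}[label=(\roman*)]
\item Always $F_x\le t_1+t_2+\Delta\le2D_x+\Delta$.
\item If $j_p\notin M(x)$, then $\tau_p$ is simple. So $F_x>0$ implies $D_x\ge1$, and $F_x\le(2+\Delta)D_x$.
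\item If in addition no two consecutive $j_t$ lie in $M(x)$, then $F_x\le t_1+2t_2\le2D_x$.
\end{enumerate}

\emph{Step 4: the error terms.} Given $M(x)$ and the zones, the order of $j_1,\dots,j_p$ is uniform. So the conditions in (iii) fail with probability $O(\Delta^2/d)$. Using (i) in that case, we get \eqref{rec1} from \eqref{up} and \eqref{down}.

For \eqref{rec2}, choose $x$ uniformly in $W$ and condition on the set $W\setminus x$ and all its values $U_{\ell i}$. This fixes $j_p$ and $N(W\setminus x)$. The node $x$ is uniform among at least $\eps d$ remaining nodes, and its values are independent of the conditioning. If $j_p$ lies in at most $2K$ zones, the conditional probability of $j_p\in M(x)$ is at most $2K\eta+(r+1)^2/(\eps d)$. Also $\mathbb P(N(W\setminus x)>0)\le f(n-1,k)$. Now \eqref{rec2} follows from (i), (ii), \eqref{up}, and \eqref{down}; by \eqref{mono} we may enlarge the leading coefficient to $K^3$.
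\end{proof}

The factor $\lambda=2+o(1)$ in \eqref{rec1} gives the sharp range of $q$, but the error term is only polynomially small. Inequality \eqref{rec2} has a much smaller error and is useful for few rows.

\begin{lemma}\label{solve}
Let $(1-2\eps)d\le n\le(1-\eps)d$. Then $f(n,q)\le3K^7$, and $f(n,k)\le e^{-cK}$ for $k\le\min\{K,q\}$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{basic}(c) and~\ref{typ}(a), $f(n,0)\le e^{-cK}$ whenever $n\ge\eps d$. With $\theta=1/(1+\lambda)=1/3-o(1)$, inequality \eqref{rec1} gives
\[
f(n,k)\le\theta f(n,k-1)+(1-\theta)f(n-1,k)+K^7/d .
\]
Start a random walk at $(n,q)$ that decreases the second coordinate with probability $\theta$ and the first one otherwise. Stop it when $k=0$ or $n-2k<\eps d$. It makes at most $2d$ steps. The quantity $n-2k$ starts at $2\eps d$ or more and has bounded increments with mean $o(1)$. By Hoeffding's inequality the second kind of stop has probability at most $e^{-cd}$. Hence $f(n,q)\le2K^7+d^2e^{-cd}+e^{-cK}$.

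Next put $\gamma=K^5/d$ and $\vartheta=(K^3+\gamma)/(K^3+1)$. By \eqref{rec2},
\[
f(n,k)\le\frac{f(n,k-1)+e^{-cK}}{K^3+1}+\vartheta f(n-1,k).
\]
Let $\phi_k$ be the maximum of $f(n,k)$ over $(1-3\eps)d+k\lceil K^4\rceil\le n\le(1-\eps)d$. Iterating $\lceil K^4\rceil$ times in $n$ gives
\[
\phi_k\le\frac{\phi_{k-1}+e^{-cK}}{1-\gamma}+d^2e^{-K/4}.
\]
Since $K\gamma\to0$, the second claim follows.
\end{proof}

\subsection{The rigidity theorem}

\begin{definition}
An array $(u_{ki})_{k\le q,\,i\in W}$ is a \emph{$K$-relation on $W$} if $\sum_{k,i}u_{ki}g_{ki}$ agrees with an element of $\Lambda$ on the pairs in $W$ that are not marginal at scale $K$. The set $W$ is \emph{$K$-rigid} if each row of every $K$-relation on $W$ is constant on the nodes that are central in that row at scale $K^9$.
\end{definition}

\begin{theorem}\label{rigid}
Fix a scale $K$ and an integer $h$. Whp every $W\subseteq V$ with $|V\setminus W|\le h$ is $K$-rigid.
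\end{theorem}

\begin{proof}
We first find one rigid set. Summing differences and using Lemma~\ref{solve}, we find $n\in[(1-2\eps)d,(1-\eps)d]$ with $f(n-1,q)-f(n,q)=O(K^7/d)$. By \eqref{rec1} also $f(n,q)-f(n,q-1)=O(K^7/d)$.

Let $W^\circ$ be a random $n$-set. Call a row \emph{loose} if omitting it decreases $N(W^\circ,\{1,\dots,q\})$. By symmetry of the rows, the expected number of loose rows is $O(K^7)$. So whp there are at most $K^8$ of them.

Now apply Lemma~\ref{solve} at scale $K^9$. There are at most $(q+1)^{K^8}$ sets $Q$ of at most $K^8$ rows. Hence whp $N(W^\circ,Q)=0$ at scale $K^9$ for all of them.

Let $u$ be a $K$-relation on $W^\circ$. By \eqref{tight}, every row that is not loose is constant on its central nodes at scale $K$, and thus contributes an element of $\Lambda$. The loose rows therefore form a relation by themselves, at scale $K$ and a fortiori at scale $K^9$. Applying \eqref{tight} at scale $K^9$ shows that $W^\circ$ is $K$-rigid.

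We next pass to supersets, working at scale $K^9$. By Lemma~\ref{rank}(a), whp the following holds for every $x\notin W^\circ$: the vector $\one$ and the $g_{kx}$ with $x$ central in row $k$ are linearly independent on $W^\circ\setminus M(x)$. Let $u$ be a $K$-relation on $W\supseteq W^\circ$. Subtract a constant from each row so that $u$ vanishes on the central nodes of $W^\circ$. On the non-marginal pairs we then have
\[
\sum_{x\in W\setminus W^\circ}\ \sum_{k:\,x\text{ central}}u_{kx}g_{kx}=\sum_{i\in W}y_ie_i
\]
for some $y$. The pairs inside $W^\circ$ give $y=0$ on $W^\circ$, by Lemma~\ref{basic}(c). The pairs between $x$ and $W^\circ$ then give $u_{kx}=0$ whenever $x$ is central in row $k$. So $W$ is $K$-rigid.

Call an $n$-set \emph{good} if all its supersets are $K$-rigid. We have shown that $W^\circ$ is good whp. By Markov's inequality, whp over $U$ the fraction of $n$-sets that are not good is less than $(\eps/2)^h$. Any set of at most $h$ nodes is avoided by a fraction at least $(\eps/2)^h$ of the $n$-sets, and hence by a good one.
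\end{proof}

\section{Identifiability from the tail dependence matrix}\label{s4}

We now prove Theorem~\ref{main}. We use the scales $K_1=\log^3d$ and $K_{\nu+1}=K_\nu^9$ for $\nu=1,\dots,5$. Accordingly we write $\eta_\nu$, $M_\nu(x)$, $\nu$-central, and $\nu$-marginal.

Fix an integer $h$ and assume the following:
\begin{itemize}
\item there are at most $h$ colliding ends;
\item the events of Lemmas~\ref{typ} and~\ref{rank}(b) hold at all six scales;
\item every set that omits at most $h+1$ nodes is $K_1$-rigid and $K_4$-rigid.
\end{itemize}
These assumptions fail with probability $O(1/h)+o(1)$. Since $h$ is arbitrary, it suffices to derive the conclusions of the theorem from them for large $d$. So take a generic $r$-sparse model with the order pattern of $U$, and a competitor. If necessary, pad $B'$ with zero rows so that it has $q$ rows. The rest of the argument is deterministic.

\subsection{Identifiability of the linear space}

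\begin{lemma}\label{same}
There is $W_0\subseteq V$ with $|V\setminus W_0|\le h$ such that $L$ and $L'$ have the same restriction to the pairs in $W_0$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{dim}
\dim L\ge d+q(d-3)+|R|-h .
\end{equation}
Call an array $u$ \emph{trivial} if each row is constant apart from its top and bottom node. The trivial arrays form a space of dimension $3q$, and they satisfy $\sum u_{ki}g_{ki}\in\Lambda$.

Suppose that $\sum u_{ki}g_{ki}+o\in\Lambda$ with $o\in O$. Then $u$ is a $K_1$-relation. After subtracting constants, it is supported on the zones at scale $K_2$. For $i$ in a zone of row $k$, let $\hat g_{ki}$ be the indicator of the pairs $\{i,x\}$ with $x$ further out than $i$. It equals $g_{ki}$ in the high zone and $e_i-g_{ki}$ in the low zone. By Lemma~\ref{basic}(c),
\[
\sum\pm u_{ki}\hat g_{ki}+o=0 .
\]
Within a zone the $\hat g_{ki}$ have disjoint supports. If $i$ is not in the outer pair, the support has at least two pairs. One of them is not shared, so $u_{ki}=0$. It follows that $u_{ki}=0$ also for the second node of every end that is not colliding.

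Thus, modulo trivial arrays, $u$ lies in a space of dimension at most $h$. If $u$ is trivial, then $o=0$ by Lemma~\ref{basic}(c). Together with Lemma~\ref{basic}(a) this proves \eqref{dim}.

A rational linear functional that vanishes on $L'$ vanishes on $\chi$. By \eqref{linear} and genericity it vanishes on every $g_{ki}$ and $o_{ji}$. Since $L'$ is spanned by rational vectors, $L\subseteq L'$. By \eqref{dim} and Lemma~\ref{basic}(b), $\dim L'/L\le h$.

Suppose that the restrictions of $L$ and $L'$ to a set $W$ differ. Then some generator of $L'|_W$, a star at a node $x$, is not in $L|_W$. It gives a nonzero element of the kernel of the surjection
\[
L'|_W\big/L|_W\longrightarrow L'|_{W\setminus x}\big/L|_{W\setminus x}.
\]
So deleting $x$ reduces the dimension of the quotient. At most $h$ deletions are needed.
\end{proof}

All generators of the competitor are thus stars in $L|_{W_0}$. We describe these stars next.

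\begin{lemma}\label{star}
Let $v\in L|_{W_0}$ be a star at $x$. Then there are numbers $u_k$ such that $v-\sum_ku_kg_{kx}$ is constant on $W_0\setminus(\{x\}\cup M_2(x))$.
\end{lemma}

\begin{proof}
Write $v=\sum u_{ki}g_{ki}$ modulo $\Lambda+O$. Since $v$ vanishes on the pairs in $W_0\setminus x$, the array $u$ is a $K_1$-relation there. By rigidity we may assume that $u_{ki}=0$ for all $2$-central $i\ne x$. On the pairs that are not $2$-marginal we then have $v=\sum_ku_{kx}g_{kx}+\sum_iy_ie_i$ for some $y$. By Lemma~\ref{basic}(c), $y_i=0$ for $i\ne x$.
\end{proof}

\subsection{Identifiability of the hidden nodes}

\begin{lemma}\label{orders}
\begin{enumerate}[label=(\alph*)]
\item Every pair of $G'$ inside $W_0$ is $3$-marginal.
\item For every row $\ell$ of $B'$ there is a row $k(\ell)$ of $B$ such that the ranking of row $\ell$, or its reverse, agrees with that of row $k(\ell)$ on all pairs in $W_0$ that are not $4$-marginal.
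\end{enumerate}
\end{lemma}

\begin{proof}
We work inside $W_0$. Note that $g_{kx}$ is constant outside $M_3(x)$ if $x$ is not $3$-central in row $k$. In the applications of Lemma~\ref{rank}(b) below, the scale is $K_3$ and the set $Y$, which includes $V\setminus W_0$, has $O(K_2^2)$ elements.

(a) Apply Lemma~\ref{star} to $v=o'_{jx}$, which has at most $r$ nonzero entries. Let $x$ be $3$-central in row $k$, and choose any $x'$ with $|U_{kx}-U_{kx'}|\ge\eta_3$. Lemma~\ref{rank}(b) with $u'=0$ gives $u_k=0$. So $v$ is constant, and hence zero, outside $M_3(x)$. The supports of the $o'_{jx}$ cover $G'$.

(b) For each $x$ fix coefficients $u_k(x)$ for $g'_{\ell x}$ as in Lemma~\ref{star}. A \emph{window} is a set of five consecutive nodes of row $\ell$. If $x$ and $x'$ lie in a window, then $g'_{\ell x}$ and $g'_{\ell x'}$ agree outside it.

Suppose that $u_k(x)\ne0$ and $x$ is $3$-central in row $k$. By Lemma~\ref{rank}(b), $|U_{kx}-U_{kx'}|<\eta_3$ for every $x'$ in a window with $x$. By Lemma~\ref{typ}(c), at most one row $k$ can have this property for the nodes of a given window. All the vectors involved take only the values $0$ and $1$. So outside $M_3(x)$ the vector $g'_{\ell x}$ is either constant or equal to one of $g_{kx}$ and $1-g_{kx}$.

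Call $x$ \emph{deep} if it has at least $20K_3^2$ nodes on either side in row $\ell$. For deep $x$ the constant case is impossible. Consecutive deep nodes $x,x'$ lie in a common window, so they have the same $k$. They also have the same alternative, because $g_{kx}$ and $g_{kx'}$ differ in at most $2K_3$ places by Lemma~\ref{typ}(a). Call this row $k(\ell)$, and reverse row $\ell$ if necessary. Then the two rankings agree on every pair that contains a deep node and is not $3$-marginal.

Finally let $x$ lie above all deep nodes of row $\ell$. Among the $\lfloor5K_3^2\rfloor+1$ highest deep nodes there is some $y\notin M_3(x)$. In row $k(\ell)$ the node $x$ is above $y$, and only $O(K_3^2)$ nodes are above $y$. So $x$ lies in the high zone of row $k(\ell)$ at scale $K_4$. The lower end is treated in the same way. Hence two nodes that are not deep either form a $4$-marginal pair, or lie at opposite ends and are ranked alike in both rows.
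\end{proof}

From now on, zones are taken at scale $K_6$. Let $\theta_k^-$ and $\theta_k^+$ be the smallest and the largest entry of row $k$ of $B$ on its $6$-central nodes. For a real number $t$, let $\bar t$ be the nearest point of $[\theta_k^-,\theta_k^+]$, and call $|t-\bar t|$ the \emph{overshoot} of $t$ in row $k$.

\begin{lemma}\label{values}
After relabeling the rows of $B'$, there are signs $\sigma_k$ and numbers $s_k$ such that $b''_{ki}=\sigma_k(b'_{ki}-s_k)$ has the following properties on $W_0$. It equals $b_{ki}$ on the central nodes of row $k$, exceeds $\theta_k^+$ on the high zone, and is less than $\theta_k^-$ on the low zone.

For a zone $Z$ of row $k$, let $z^Z_i$ and $\tilde z^Z_i$ be the overshoots of $b_{ki}$ and $b''_{ki}$ if $i\in Z$, and zero otherwise. Then for all pairs in $W_0$,
\begin{equation}\label{local}
\chio(i,j)+\sum_Zz_i^Z\wedge z_j^Z=\chio'(i,j)+\sum_Z\tilde z_i^Z\wedge\tilde z_j^Z .
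\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_\ell=-1$ if row $\ell$ was reversed in Lemma~\ref{orders}(b), and $\sigma_\ell=1$ otherwise. Since $(-s)\wedge(-t)=s\wedge t-s-t$, changing the sign of a row changes $\chih'$ by an element of $\Lambda$. So does adding a constant to a row. By Lemma~\ref{orders} and $\chi=\chi'$, the array
\[
u_{ki}=b_{ki}-\sum_{\ell:\,k(\ell)=k}\sigma_\ell b'_{\ell i}
\]
is a $K_4$-relation on $W_0$. Each of its rows is therefore constant on the $5$-central nodes. No row of $B$ is constant there, so $\ell\mapsto k(\ell)$ is onto and hence bijective. We obtain $b''_{ki}=b_{ki}$ for all $5$-central $i$.

Let $x$ be in the high zone of row $k$ at scale $K_5$. By Lemma~\ref{typ}(a), the high zone at scale $K_6$ contains a $5$-central node $y\in W_0\setminus M_4(x)$. Then $b''_{kx}\ge b''_{ky}=b_{ky}>\theta_k^+$. The low zone is treated in the same way.

If $z^+$ and $z^-$ are the overshoots in the high and the low zone of row $k$, then for every nonempty set $I$,
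\begin{equation}\label{clip}
\min_{i\in I}b_{ki}=\min_{i\in I}\overline{b_{ki}}+\min_{i\in I}z_i^+-\max_{i\in I}z_i^- .
\end{equation}
The same formula holds for $b''$, with the same first term. For pairs we use $z_i^-\vee z_j^-=z_i^-+z_j^--z_i^-\wedge z_j^-$. It follows that the two sides of \eqref{local} differ by an element of $\Lambda$. Both are supported on $6$-marginal pairs, so they are equal by Lemma~\ref{basic}(c).
\end{proof}

In particular, $B'$ has no zero row. The competitor has exactly $q$ hidden nodes.

\subsection{Identifiability of the observed part}

It remains to separate the terms in \eqref{local}. By Remark~\ref{limits}(iv), this has to use the condition $|R'|\le|R|$ again.

\begin{lemma}\label{separate}
There is $W_1\subseteq W_0$ with $|V\setminus W_1|=O(K_6^5)$ such that, for all pairs in $W_1$ and all zones $Z$,
\[
\chio(i,j)=\chio'(i,j)\qquad\text{and}\qquad z_i^Z\wedge z_j^Z=\tilde z_i^Z\wedge\tilde z_j^Z .
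\]
\end{lemma}

\begin{proof}
Let $\pi$ be the restriction to the pairs in $W_0$ that are not zone pairs. By \eqref{local}, $\pi\chio=\pi\chio'\in\pi O'$. As in Lemma~\ref{same}, genericity gives $\pi O\subseteq\pi O'$. By Lemma~\ref{typ}(b), $\pi$ discards only $O(K_6^5)$ pairs of $G$. Hence
\begin{equation}\label{kernel}
\dim(O'\cap\ker\pi)\le|R'|-\dim\pi O\le|R'|-|R|+O(K_6^5)=O(K_6^5).
\end{equation}
We count the nodes $j$ for which $\De'(j)$ contains a zone pair. Every node lies in at most $r+1$ of the sets $\De'(j)$. There are three cases.
\begin{enumerate}[label=(\roman*)]
\item The set $\De'(j)$ is not contained in $W_0$. This happens for at most $h(r+1)$ nodes $j$.
\item All pairs in $\De'(j)$ are zone pairs. Then the vectors $o'_{ji}$, of which there is at least one, lie in $\ker\pi$. By Lemma~\ref{basic}(a) and \eqref{kernel}, there are $O(K_6^5)$ such $j$.
\item Otherwise $\De'(j)\subseteq W_0$ contains both zone pairs and other pairs, and hence a triangle with sides of both kinds. The other pairs belong to $G$, because $\chio=\chio'>0$ on them. By Lemma~\ref{typ}(b), there are $O(K_6^5)$ such $j$.
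\end{enumerate}
Delete from $W_0$ all these sets $\De'(j)$ and all nodes of shared pairs. In the remaining set $W_1$, every zone pair lies in exactly one zone and belongs to neither $G$ nor $G'$. The claim follows from \eqref{local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) holds on $W_1$ by Lemma~\ref{separate}.

(b) Number the nodes of $Z\cap W_1$ from the outside, so that $z_1>z_2>\cdots$. From $\tilde z_1\wedge\tilde z_2=z_2$ we get $\tilde z_1\ge z_2$. For $t\ge3$ the equation $\tilde z_1\wedge\tilde z_t=z_t<z_2$ then gives $\tilde z_t=z_t$. Hence $b'_{ki}=\sigma_kb_{ki}+s_k$ on $W_1$, except at the two outermost nodes of each end.

Call a node of $W_1$ \emph{inner} if it is not such an exception in any row. Each deleted node lies in at most $2K_6$ zones. So by Lemma~\ref{typ}(d) there are at least $d/20$ inner nodes. For inner $i,j$ we have $|b'_{ki}-b'_{kj}|=|b_{ki}-b_{kj}|$ for all $k$. Since $\chih'=\chih$ on $W_1$, it follows that
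\[
\sum_k(b'_{ki}-b_{ki})+\sum_k(b'_{kj}-b_{kj})=0 .
\]
By Lemma~\ref{basic}(c) each of these sums vanishes. Thus $2\sum_{k:\sigma_k=-1}b_{ki}=\sum_ks_k$ for every inner $i$. Comparing two inner nodes and using genericity, we find that all $\sigma_k$ equal one. Then also $\sum_ks_k=0$.

(c) A minimum over at least two nodes is a minimum of pairwise minima. So $z^Z$ and $\tilde z^Z$ have the same minimum on every subset of $W_1$ with at least two elements. Expand the maximum in \eqref{clip} by inclusion and exclusion. Only the terms of single nodes can differ between $b$ and $b''$. As $\sum_ks_k=0$, there are numbers $y_i$ with
\[
\sum_k\min_{i\in I}b'_{ki}-\sum_k\min_{i\in I}b_{ki}=\sum_{i\in I}y_i,\qquad I\subseteq W_1,\ |I|\ge2 .
\]
The left side vanishes for pairs, so $y=0$.

(d) Let $W_2$ be the set of $j\in V$ such that $\chio(\ell,i)=\chio'(\ell,i)$ for all $\ell\in\An(j)$ and all $i\in V\setminus\{\ell\}$. These equalities hold for $\ell$ if $\ell$ and its neighbors in $G\cup G'$ lie in $W_1$. By sparsity, $|V\setminus W_2|=O(K_6^5)$. The set $W_2$ contains the observed ancestors of its elements.

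We show by induction along the common causal ordering that $a'_{ji}=a_{ji}$ for $j\in W_2$ and $i\ne j$. This is a local version of Algorithm~4.3 of \citet{GKO}. The diagonal entries of $A$ and $A'$ are the largest in their rows and do not enter \eqref{split}. By the induction hypothesis, the rows $\ell\in\an(j)$ therefore contribute equally to $\chio(j,i)$ and $\chio'(j,i)$. Subtracting them leaves
\[
a_{ji}=a'_{ji}+\sum_{\ell\in\an'(j)\setminus\an(j)}a'_{\ell j}\wedge a'_{\ell i},\qquad i\neq j .
\]
Suppose that the sum has a term $\ell$. Taking $i=\ell$ gives $a_{j\ell}\ge a'_{\ell j}>0$. Then $j$ precedes $\ell$ and $\ell$ precedes $j$, which is impossible. So the sum is empty.

All four statements hold for $W=W_1\cap W_2$.
\end{proof}

\section{Conclusion}\label{s5}

We have studied sparse RMLMs whose observed nodes share many hidden causes. For generic coefficients and all but a vanishing fraction of the order patterns, the TDM separates the hidden from the observed causes up to the limit $q=(1/2-\eps)d$ set by counting parameters. This holds among sparse models that are at least as parsimonious, and outside polylogarithmically many nodes. In the same sense the TDM determines the hidden coefficients up to shifts and four entries per hidden node. A causal ordering then determines the coefficients between the observed nodes.

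The results concern the exact TDM and are asymptotic in $d$, and we have not tried to optimize the exponent $C$. They give neither an efficient algorithm nor a bound on the sample size needed for estimation. Hidden nodes that affect only part of the observed network are not covered either. These questions remain open.

\appendix

\section{Appendix}

\subsection{Typical properties of the zones}

\begin{proof}[Proof of Lemma~\ref{typ}]
(a) Apply Chernoff's inequality to the cells of a partition of $(0,1)$ into intervals of length about $\eta/10$. Apply it also to the number of zones containing a given node, which is binomial with mean at most $K$. Then $|M(i)|\le4K^2+(r+1)^2\le\Delta$.

(b) There are at most $d$ zones, and $G$ has bounded degree. Any $m$ prescribed memberships of nodes in zones hold together with probability at most $\eta^m$. The expected number of shared pairs is therefore at most $d^2(d\eta^2)^2+|G|\,d\eta^2=O(K^4)$. The expected number of the stated triples is
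\[
O(d)\cdot\big(O(d\eta^2)+d(d\eta^2)^2+d\cdot d\eta^3\big)=O(K^4).
\]
Now fix a zone with at most $2K$ nodes. It has two pairs in common with other zones with probability at most $(2K)^4(d\eta^2)^2+(2K)^3d\eta^3$. It contains a pair of $G$ and a pair of another zone with probability at most $|G|\eta^2\cdot(2K)^2d\eta^2$. It contains two pairs of $G$ with probability at most $(|G|\eta^2)^2+O(d\eta^3)$. All three bounds are $O(K^8/d^2)$, and we sum over the zones.

(c) The expected number of exceptions is $O(d^5q^2\eta^8)=O(K^8/d)$.

(d) The number of nodes in no outer pair has mean $d(1-4/d)^q\ge(e^{-2}-o(1))d$. Changing one row changes it by at most four, so the bounded differences inequality applies. The expected number of colliding ends is at most $2q(2q+|G|)/\binom d2=O(1)$.
\end{proof}

\subsection{Ranks of random zero-one vectors}

\begin{proof}[Proof of Lemma~\ref{rank}]
We use the argument of \citet{Odl}. On a subspace of codimension $p$, some $p$ coordinates are linear functions of the others. Let $v$ be a zero-one vector with independent entries and success probabilities in $[\eta,1-\eta]$. Exposing the other coordinates first shows that $v$ lies in the subspace with probability at most $(1-\eta)^p$.

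(a) Fix $T$ and expose $v_1,\dots,v_m$ in turn. Each of them lies in the span of $\Phi$, $T$, and its predecessors with conditional probability at most $e^{-\eps K/4}$. So the rank is at most $m-s$ with probability at most $(de^{-\eps K/4})^s$. If the claim fails, this happens for some integer $s\ge1$ and some $T$ with $|T|<s\log d$. The total probability is at most
\[
\sum_{s\ge1}\big((d+1)^{\log d}\,d\,e^{-\eps K/4}\big)^s\le e^{-cK},
\]
because $K\ge\log^3d$.

(b) Fix $x$, $x'$, $Y$, and $k$. Condition on the other rows, and on values $U_{kx},U_{kx'}$ as in the statement. Let $\Phi\subseteq\R^{V\setminus Y}$ be spanned by $\one$ and the vectors $g_{\ell x},g_{\ell x'}$ with $\ell\ne k$. Since $2q\le(1-4\eps)d$, its codimension $p$ is at least $3\eps d$.

If $u_k\ne0$, then $g_{kx}+\gamma g_{kx'}\in\Phi$ for some $\gamma\in\R$. Expose row $k$ outside the $p$ dependent coordinates. On these coordinates the condition becomes
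\[
g_{kx}(j)+\gamma g_{kx'}(j)=\varphi_j+\gamma\psi_j,
\]
with known numbers $\varphi_j$ and $\psi_j$. If $g_{kx'}(j)\ne\psi_j$ for some $j$, that equation determines $\gamma$. Otherwise we may take $\gamma=0$. So it suffices to consider at most $4p+1$ values of $\gamma$, all determined by $\varphi$ and $\psi$.

Fix such a value. The two intervals of length $\eta$ next to $U_{kx}$ give the same $g_{kx'}(j)$ and different $g_{kx}(j)$. Hence each of the $p$ equations fails with probability at least $\eta$, independently of the others. The probability that a solution exists is at most $(4d+1)e^{-3\eps K}$. Finally, there are only $e^{o(K)}$ choices of $x$, $x'$, $Y$, and $k$.
\end{proof}

\end{document}
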